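# A ONE-STEP CONVERGENCE PROOF FOR LOW-BIT LMO OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storing momentum at low precision feeds a rounding error back into the optimizer at every step. For SPARQ, a low-bit optimizer built on a linear minimization oracle (LMO), this feedback is known to add an explicit floor to the full-precision convergence bound. The original proof and the standard shorter route both expand the momentum over its entire history. We give a proof that involves only two consecutive iterates. It follows one scalar, the amount by which the root-mean-square momentum error exceeds its stationary noise level. Pythagoras' theorem and the triangle inequality in the plane show that this excess contracts. One telescoping sum then gives the unconstrained and constrained SPARQ theorems together, with their original assumptions and constants. A short example shows that the unconstrained storage floor is optimal under these assumptions.

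## 1 Introduction

Normalized SGD with momentum (Cutkosky & Mehta, 2020) and Scion (Pethick et al., 2025) choose each step by applying an LMO to an exponential moving average (EMA) of stochastic gradients. SPARQ (Anonymous, 2027) stores this average in the low-bit format of Wu et al. (2026). Its main theoretical result has an unconstrained and a constrained version, Theorems 4.8 and 4.10 of that paper. Both say that a storage error of size $q$ costs an additive term proportional to $(1-\alpha)q/\alpha$, where $\alpha$ is the EMA weight.

The work in such a theorem lies in bounding the distance from the momentum to the true gradient. The SPARQ proof introduces a second, exactly stored EMA and expands two error sequences over all earlier steps. The shortest existing route we know is that of Cutkosky & Mehta (2020), in a form that allows predictable perturbations (Chayti & Jaggi, 2026, Lemma 8). It needs no second EMA. It still unrolls the recursion, separates initial error from noise and drift, cancels the noise correlations between all pairs of times, and sums three geometric series. This raises a question:

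*"Does a single step of the algorithm already contain the whole bound, constants included?"*

**Contributions.** (1) We show that the momentum error in excess of its noise level obeys a linear one-step inequality. The underlying scalar recursion is familiar from Langevin sampling (Dalalyan & Karagulyan, 2019), and here it replaces the entire expansion of the EMA. (2) We deduce both SPARQ theorems from one telescoping sum. The complete argument is Appendices C.1 and C.2, and it invokes no lemma from earlier work. (3) Separately, we show that the constant in the unconstrained storage floor cannot be lowered.

## 2 Preliminaries

Let $\mathcal X$ be a finite-dimensional real inner-product space with Euclidean norm $\|\cdot\|_2$. Let $\|\cdot\|$ be any norm on $\mathcal X$, with dual norm $\|\cdot\|_*$. For $\rho>0$, put $D=\{x:\|x\|\le\rho\}$ and

$$
\rho_2=\max_{x\in D}\|x\|_2,\qquad D_2=\max_{x,y\in D}\|x-y\|_2,\qquad \zeta=\max_{\|z\|_2=1}\|z\|_*,\qquad \mathrm{lmo}(z)\in\arg\min_{x\in D}\langle z,x\rangle .
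$$

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and write $\beta=1-\alpha$. At step $k$, SPARQ draws a stochastic gradient $g_k$ of the objective $f$, forms the buffer $B_k$, updates the parameter, and stores the buffer with an error $e_k$:

$$
B_1=g_1,\qquad B_{k+1}=\alpha g_{k+1}+\beta(B_k+e_k),\qquad x^{k+1}=x^k+\gamma\big(\mathrm{lmo}(B_k)-\theta x^k\big). \tag{1}
$$

The unconstrained mode is $\theta=0$. The constrained mode is $\theta=1$ with $x^1\in D$, and convexity then keeps every $x^k$ in $D$. Following Jang & Lee (2026), we measure stationarity in both modes by

$$
\mathcal G_\theta(x)=\max_{u\in D}\langle\nabla f(x),\theta x-u\rangle . \tag{2}
$$

Thus $\mathcal G_0(x)=\rho\|\nabla f(x)\|_*$, and $\mathcal G_1$ is the Frank–Wolfe gap $\mathcal G_D$. Each is nonnegative along the iterates of its mode.

For a random vector $Z$, write $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|_2^2)^{1/2}$. This is the norm of the inner product $\mathbb E\langle Y,Z\rangle$.

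### 2.1 Why Naive One-Step Bounds Fall Short

Let $r_k=B_k-\nabla f(x^k)$ and $a_k=\|r_k\|_{\mathbb E}$. Suppose the gradient noise has size $\sigma$, and storage and parameter movement together perturb $r_k$ by at most $d$. One step then gives

$$
a_{k+1}^2\le\beta^2(a_k+d)^2+\alpha^2\sigma^2. \tag{3}
$$

There are two obvious ways to make this linear. The bound $a_{k+1}\le\beta(a_k+d)+\alpha\sigma$ has noise floor $\sigma$, so it loses the benefit of averaging. The usual application of Young's inequality gives $a_{k+1}^2\le\beta a_k^2+\beta^2d^2/\alpha+\alpha^2\sigma^2$. Telescoping these squares and taking a root leaves the noise terms $\sqrt\alpha\,\sigma+\sigma/\sqrt{\alpha n}$. The theorem requires $\sqrt{\alpha/(2-\alpha)}\,\sigma+\sigma/(\alpha n)$.

## 3 The Excess over the Noise Level

The remedy is to measure $a_k$ from the fixed point of Eq. 3 at $d=0$. That point is

$$
\nu=\sigma\sqrt{\frac{\alpha}{2-\alpha}},\qquad\text{for which}\qquad(\beta\nu)^2+(\alpha\sigma)^2=\nu^2 . \tag{4}
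$$

Define the *excess*

$$
t_k=\max\{\|r_k\|_{\mathbb E}-\nu,\ 0\}. \tag{5}
$$

Eq. 4 describes a right triangle with legs $\beta\nu$ and $\alpha\sigma$ and hypotenuse $\nu$. In Eq. 3 the first leg is longer by at most $\beta(t_k+d)$, so the hypotenuse is longer by at most the same amount. The excess therefore satisfies a linear recursion in which the noise no longer appears.

## 4 Theoretical Analysis

We state the contraction first, then the convergence theorem, and finally the sharpness example. Appendix C proves them in that order. The assumptions are those of Anonymous (2027).

**Assumption 4.1.** *(i) We have $f\ge f^\star$ and, for all $x,y\in\mathcal X$,*

$$
\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad\|\nabla f(x)-\nabla f(y)\|_2\le L_2\|x-y\|_2 .
$$

*(ii) With $\mathcal F_k$ the history of the run before $g_k$ is drawn,*

$$
\mathbb E[g_k\mid\mathcal F_k]=\nabla f(x^k),\qquad\mathbb E\big[\|g_k-\nabla f(x^k)\|_2^2\mid\mathcal F_k\big]\le\sigma^2 .
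$$

Step $k$ is complete before $g_{k+1}$ is drawn, so $B_k$, $e_k$ and $x^{k+1}$ are $\mathcal F_{k+1}$-measurable.

**Assumption 4.2.** *For every $k$, $\|e_k\|_{\mathbb E}\le q$.*

The SPARQ paper assumes the conditional form of this bound, which implies it on taking expectations. The errors may be biased and may depend on the past.

The two modes differ only through a step-length constant $R$ and a curvature constant $C$. Set

$$
(R,C)=\begin{cases}(\rho_2,\ L\rho^2),&\theta=0,\\ (D_2,\ L_2D_2^2),&\theta=1,\end{cases}\qquad d=q+\gamma L_2R,\qquad\Delta=\mathbb E[f(x^1)]-f^\star . \tag{6}
$$

**Lemma 4.3 (Contraction of the excess).** *Under Assumptions 4.1 and 4.2, we have $t_1\le\sigma$ and*

$$
t_{k+1}\le\beta(t_k+d)\qquad(k\ge1). \tag{7}
$$

The proof is in Appendix C.1.

### 4.1 Convergence of SPARQ

**Theorem 4.4 (Convergence in both modes).** *Let the iterates follow Eq. 1 under Assumptions 4.1 and 4.2. For $n\ge1$, let $\bar x^n$ be the iterate at an independent uniform index in $\{1,\dots,n\}$. Then*

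$$
\mathbb E[\mathcal G_\theta(\bar x^n)]\le\frac{\Delta}{\gamma n}+\frac{C\gamma}{2}+D_2\left(\nu+\frac{\sigma}{\alpha n}+\frac{\beta d}{\alpha}\right). \tag{8}
$$

*In particular, for $\gamma=1/\sqrt n$, the unconstrained mode satisfies*

$$
\begin{aligned}
\mathbb E\|\nabla f(\bar x^n)\|_*\le{}&\frac{\Delta}{\rho\sqrt n}+\frac{L\rho}{2\sqrt n}\\
&+\Big(\frac{\rho_2}{\rho}+\zeta\Big)\left[\frac{(1-\alpha)L_2\rho_2}{\alpha\sqrt n}+\Big(\sqrt{\frac{\alpha}{2-\alpha}}+\frac1{\alpha n}\Big)\sigma+\frac{(1-\alpha)q}{\alpha}\right],
\end{aligned} \tag{9}
$$

*and the constrained mode satisfies*

$$
\begin{aligned}
\mathbb E[\mathcal G_D(\bar x^n)]\le{}&\frac{\Delta}{\sqrt n}+\frac{L_2D_2^2}{2\sqrt n}\\
&+D_2\left[\frac{(1-\alpha)L_2D_2}{\alpha\sqrt n}+\Big(\sqrt{\frac{\alpha}{2-\alpha}}+\frac1{\alpha n}\Big)\sigma+\frac{(1-\alpha)q}{\alpha}\right].
\end{aligned} \tag{10}
$$

The proof is in Appendix C.2. Eqs. 9 and 10 are, term for term, Theorems 4.8 and 4.10 of Anonymous (2027).

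### 4.2 Sharpness of the Storage Floor

Our proof handles storage error with a single triangle inequality. The next statement, which the convergence proof does not use, shows that no finer treatment can lower the floor in Eq. 9.

**Proposition 4.5.** *Fix the norm, $\rho$, $\alpha$, $q>0$ and $\varepsilon\in(0,1)$. There are an objective, a starting point and storage errors satisfying Assumptions 4.1 and 4.2 with $\sigma=0$ such that the unconstrained runs with $n=N^2$ and $\gamma=1/N$ satisfy*

$$
\lim_{N\to\infty}\mathbb E\|\nabla f(\bar x^n)\|_*\ge(1-\varepsilon)\Big(\frac{\rho_2}{\rho}+\zeta\Big)\frac{(1-\alpha)q}{\alpha}.
$$

The proof is in Appendix C.3. The example concerns the class of errors allowed by Assumption 4.2. A particular quantizer may do better.

## 5 Conclusion

Once the stationary noise level is subtracted, the momentum error of a low-bit LMO optimizer contracts in one step, up to an additive perturbation. Storage error enters that perturbation in the same way as the movement of the gradient. Adding a multiple of the excess to the objective gives a potential that proves both SPARQ convergence theorems with their exact constants.

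## A Related Work

**Momentum in LMO methods.** The vector recursion for $r_k$, without storage error, appears in Cutkosky & Mehta (2020), who unroll it. Later analyses do the same (Hübler et al., 2024; Chayti & Jaggi, 2026), and Kovalev (2025) obtains bounds of the same form for general norms. Mokhtari et al. (2020) and Pethick et al. (2025) instead use linear recursions for the mean squared error, of the kind discussed in Section 2.1. Our Eq. 13 is the standard descent estimate of this literature. The measure in Eq. 2, which unifies the two modes, is the regularized support function of Jang & Lee (2026).

**Low-bit optimizer states.** Tang et al. (2025) prove convergence of Adam and Muon under floating-point quantization. The storage model used here and the bounds in Eqs. 9 and 10 are due to Anonymous (2027).

**Scalar recursions.** The closest precedent for Lemma 4.3 is Lemma 1 of Dalalyan & Karagulyan (2019), which solves recursions of the form of Eq. 3 to bound the Wasserstein error of Langevin sampling. We claim no novelty for that recursion or for comparing it with a fixed point. Our contribution is to apply it to the momentum error, center it at $\nu$, and use the excess as a potential.

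## B Main Structure of the Proof

The proof has two steps: the excess contracts, and a potential telescopes. Table 1 compares it with the original proof and with the shorter proof obtained by inserting $e_k$ into the unrolling argument.

*Table 1: Ingredients of three proofs of Eqs. 9 and 10.*

| Ingredient | SPARQ paper | Direct unrolling | This paper |
|---|---|---|---|
| Exactly stored reference EMA | yes | no | no |
| Expansion over earlier steps | two sequences | one sequence | none |
| Accumulated noise and drift bounded separately | yes | yes | no |
| Orthogonality used | all pairs of times | all pairs of times | two vectors in one step |
| Geometric series summed | five | three | none |

In direct unrolling, the three series come from the squared noise weights, the drift, and the time average of the initial error. The original proof also sums the storage drift and the EMA weights themselves. Unrolling does have the advantage of needing only a first moment of $e_k$. Our argument uses the second moment that the theorem assumes.

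## C Complete Theoretical Analysis

Throughout, $\nabla_k=\nabla f(x^k)$, $s_k=\mathrm{lmo}(B_k)$ and $r_k=B_k-\nabla_k$.

### C.1 Proof of Lemma 4.3

*Proof.* Since $r_1=g_1-\nabla_1$, we have $t_1\le\|r_1\|_{\mathbb E}\le\sigma$. For $k\ge1$, Eq. 1 gives

$$
r_{k+1}=\beta y+\alpha\delta,\qquad y=r_k+e_k+(\nabla_k-\nabla_{k+1}),\qquad\delta=g_{k+1}-\nabla_{k+1}.
$$

In either mode $\|x^{k+1}-x^k\|_2\le\gamma R$, so $\|\nabla_k-\nabla_{k+1}\|_2\le\gamma L_2R$. Hence $\|y\|_{\mathbb E}\le\nu+t_k+d$, which is finite by induction.

The vector $y$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\delta\mid\mathcal F_{k+1}]=0$, so $\mathbb E\langle y,\delta\rangle=0$. Pythagoras' theorem, the triangle inequality in $\mathbb R^2$, and Eq. 4 give, in turn,

$$
\begin{aligned}
\|r_{k+1}\|_{\mathbb E}&\le\sqrt{\big(\beta\nu+\beta(t_k+d)\big)^2+(\alpha\sigma)^2}\\
&\le\sqrt{(\beta\nu)^2+(\alpha\sigma)^2}+\beta(t_k+d)=\nu+\beta(t_k+d).
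\end{aligned}
$$

As $\beta(t_k+d)\ge0$, Eq. 7 follows. □

### C.2 Proof of Theorem 4.4

*Proof.* We may assume $\Delta<\infty$. Integrating $\nabla f$ along a segment gives the usual bound $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac12\min\{L\|h\|^2,L_2\|h\|_2^2\}$. With $h=\gamma(s_k-\theta x^k)$, it yields

$$
\langle\nabla_k,\theta x^k-s_k\rangle\le\frac{f(x^k)-f(x^{k+1})}{\gamma}+\frac{C\gamma}{2}. \tag{11}
$$

For every $u\in D$, the definition of $s_k$ gives $\langle B_k,s_k-u\rangle\le0$, so

$$
\langle\nabla_k,s_k-u\rangle\le\langle-r_k,s_k-u\rangle\le D_2\|r_k\|_2 . \tag{12}
$$

Add Eqs. 11 and 12 and maximize over $u$:

$$
\mathcal G_\theta(x^k)\le\frac{f(x^k)-f(x^{k+1})}{\gamma}+\frac{C\gamma}{2}+D_2\|r_k\|_2 . \tag{13}
$$

Since $\mathcal G_\theta(x^k)\ge0$, this also shows inductively that every $\mathbb E f(x^k)$ is finite.

Now $\mathbb E\|r_k\|_2\le\|r_k\|_{\mathbb E}\le\nu+t_k$, and Eq. 7 rearranges to $t_k\le(t_k-t_{k+1}+\beta d)/\alpha$. Taking expectations in Eq. 13 therefore gives

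$$
\mathbb E[\mathcal G_\theta(x^k)]\le V_k-V_{k+1}+\frac{C\gamma}{2}+D_2\Big(\nu+\frac{\beta d}{\alpha}\Big),\qquad V_k:=\frac{\mathbb E f(x^k)-f^\star}{\gamma}+\frac{D_2t_k}{\alpha}.
$$

Average over $k=1,\dots,n$. Since $V_{n+1}\ge0$ and $V_1\le\Delta/\gamma+D_2\sigma/\alpha$, we obtain Eq. 8.

Finally, set $\gamma=1/\sqrt n$ and substitute Eqs. 4 and 6. For $\theta=1$ the result is Eq. 10. For $\theta=0$, division by $\rho$ gives Eq. 9, because $D_2/\rho=\rho_2/\rho+\zeta$. Indeed, $D_2=2\rho_2$ by symmetry of $D$, and

$$
\rho\zeta=\max_{\|z\|_2=1}\,\max_{u\in D}\,\langle z,u\rangle=\rho_2 . \tag{14}
$$

□

### C.3 Proof of Proposition 4.5

*Proof.* Put $b=\beta q/\alpha$. Choose a smooth $1$-periodic function $\phi\le b$ with mean zero, $\phi(0)<0$, and $\phi=b$ on $[\varepsilon/2,1-\varepsilon/2]$. For example, subtract from the constant $b$ a narrow nonnegative bump of integral $b$ peaked at each integer. Choose $w$ with $\|w\|_2=1$ and $\|w\|_*=\zeta$, and set

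$$
f(x)=\rho_2\int_0^{\langle w,x\rangle/\rho_2}\phi(\tau)\,d\tau,\qquad x^1=0,\qquad g_k=\nabla_k,\qquad e_k=-qw .
$$

The function $f$ is bounded, and its gradient $\phi(\langle w,x\rangle/\rho_2)\,w$ is Lipschitz. Both assumptions therefore hold.

Every buffer has the form $B_k=c_kw$, with $c_1=\phi(0)<0$ and

$$
c_{k+1}\le\alpha b+\beta(c_k-q)=\beta c_k .
$$

Thus every $c_k$ is negative, and $\langle w,s_k\rangle=\rho\zeta=\rho_2$ by Eq. 14. It follows that $\nabla_k=\phi((k-1)/N)\,w$. By periodicity and the zero mean of $\phi$,

$$
\mathbb E\|\nabla f(\bar x^n)\|_*=\frac{\zeta}{N}\sum_{j=0}^{N-1}|\phi(j/N)|\ \longrightarrow\ \zeta\int_0^1|\phi|=2\zeta\int_0^1\max\{\phi,0\}\ge2\zeta(1-\varepsilon)b .
$$

Since $2\zeta=\rho_2/\rho+\zeta$, this is the claimed bound. □
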